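\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,empheq}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Iset}{\mathbb{I}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vJ}{\mathbf{J}}
\newcommand{\vK}{\mathbf{K}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\vN}{\mathbf{N}}
\newcommand{\vO}{\mathbf{O}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\vPhi}{\boldsymbol{\Phi}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\vnu}{\boldsymbol{\nu}}
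\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\dI}{\delta\mathbf{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\crm}[1]{(#1{\times})}
\newcommand{\subsub}[1]{\par\medskip\noindent\textbf{#1:}}
\DeclareMathOperator{\trace}{Trace}
\DeclareMathOperator{\Ctrb}{Ctrb}
\DeclareMathOperator{\Null}{Null}

\title{A Dimension Count for Unobservable Inertial Parameters\\
in Open Kinematic Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Wensing, Niemeyer, and
Slotine. For a serial chain with single-degree-of-freedom joints and no
gravity, the theorem describes the inertia changes that leave the dynamics
unchanged as a direct sum of transfers across the joints, each subject to a
finite list of momentum and mapping conditions. Together, these conditions
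say that the kinetic energy of the transferred inertia does not depend on
the state of the joint. The theorem then follows by counting dimensions,
which replaces the induction, change of variables, and energy splitting of
the original proof. The same count applies to kinematic trees with
multi-degree-of-freedom joints under uniform gravity, provided the joints
move independently and all generalized forces are measured.
\end{abstract}

\section{Introduction}

Each link of a robot has ten inertial parameters, and the joint torques
depend on them linearly \citep{Atkeson86}. Some combinations of these
parameters have no effect on the torques along any motion, so no experiment
can recover them. Finding all such combinations is the structural
identifiability problem for the robot.

One source of them is easy to see. A point mass on the axis of a revolute
joint moves in the same way whichever of the two adjacent links carries it,
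and so it can be transferred from one to the other without detection.
\citet{Wensing24} gave finitely many linear conditions for a transfer to be
undetectable, allowing for the restricted motion of links near a fixed
base. Their main theorem states that these transfers are \emph{complete}:
every unobservable change is a sum of them, in exactly one way.

This paper proves that theorem without decomposing an unobservable change.
The undetectable transfers span a space of some dimension $d$. We exhibit a
subspace of codimension $d$ in which every nonzero change is observable,
which leaves no room for any further unobservable change.

\subsection{Related previous work}

\noindent\textbf{Transfers:}
Inertia transfers go back to \citet{Niemeyer90} and \citet{Niemeyer91}, and
were also developed by \citet{Chen02} and \citet{Ros12}. For floating-base
systems, \citet{Ayusawa14} proved a complete characterization with general
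joints. More recently, \citet{Sun25} used projective geometric algebra to
generate unobservable changes, including for closed loops, and validated
their method on four robots.

\subsub{Counting}
Bounding the number of identifiable combinations (base parameters) from
both sides is a classical idea. Regrouping parameters, for example in the
energy \citep{Gautier90}, gives an upper bound. A matching lower bound can
be sought numerically for a given robot \citep{Gautier91}, or symbolically
for a class such as revolute arms with parallel or perpendicular axes
\citep{Mayeda90}. It is also well known that the regressor is block
triangular \citep{Atkeson86}, and some identification procedures work
inward from the tip for this reason \citep{Ma96}. Our count uses this
triangularity to supply the lower bound for all geometries at once.

\subsub{The original proof}
The closest work is \citet{Wensing24}, which contains the only proof of the
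general theorem known to us. It takes an unobservable change and expands
the system energy at the last perturbed body. It then shifts the inertia of
the parent, separates the energy into three groups of terms that must
vanish individually, and applies an induction hypothesis to the shifted
change. We also look at the last perturbed body. However, we do so in a
complement of the transfers, where that one body settles the matter.

\subsection{Contribution}

The contribution is the proof of Theorem~\ref{thm:main}, which is the main
theorem of \citet{Wensing24} with the same hypotheses and the same finite
conditions. The proof rests on one lemma about the energy of a single body,
followed by a dimension count. Its completeness step involves no
computation, and does not use the formula for a transfer.

The tools in the lemma (velocity spans, a trace identity, derivatives in
the joint angle, and the Cayley--Hamilton theorem) are those of
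\citet{Wensing24}, whose conditions are expressed through them. The
recursive algorithm below, its treatment of gravity, and its extension to
trees and multi-degree-of-freedom (multi-DoF) joints are also theirs. We
prove all of these statements from rigid-body kinematics, Lagrange's
equations, and linear algebra. Closed loops, including geared rotors, are
not treated.

\subsection{Organization}

Section~\ref{sec:concepts} sets up the problem, and
Sec.~\ref{sec:joint} interprets the conditions at one joint.
Section~\ref{sec:chain} proves the main theorem, and then gives an example
and the recursive form of the result. Section~\ref{sec:ext} covers the
extensions, and Sec.~\ref{sec:conclusions} concludes. The appendices verify
the recursion and the extensions; the main theorem does not rely on them.

\section{Main Concepts}
\label{sec:concepts}

\noindent\textbf{Spatial Notation:}
We use spatial vectors as in \citet{Featherstone08}. A serial chain has
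bodies $1,\dots,N$, and the ground is body $0$. Joint $i$ lies between
bodies $i-1$ and $i$, with coordinate $q_i$ and constant free mode
$\vPhi_i\in\R^6$. The state $(\vq,\dot\vq)$ ranges over $\R^{2N}$. The body
velocities are given by $\vv_0=\bzero$ and
\begin{equation}
\vv_i=\vX_i(q_i)\,\vv_{i-1}+\vPhi_i\,\dot q_i ,
\qquad
\vX_i(q_i)=e^{-q_i\crm{\vPhi_i}}\,\vX_i(0),
\label{eq:kin}
\end{equation}
where $\vX_i$ is the spatial transform from frame $i-1$ to frame $i$ and
$\crm{\vPhi_i}$ is the $6\times6$ cross-product matrix.

Let $\Iset$ be the ten-dimensional vector space of symmetric matrices
\[
\vJ=\begin{bmatrix}\bar{\mathbf I}&[\mathbf h]\\{}
[\mathbf h]\T&m\mathbf 1_3\end{bmatrix},
\]
with mass $m$, first moment $\mathbf h\in\R^3$, and symmetric rotational
inertia $\bar{\mathbf I}$. Here $[\mathbf h]$ is the $3\times 3$
cross-product matrix, and no positivity is imposed. By the parallel-axis
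theorem, $\vX\T\vJ\vX\in\Iset$ for every $\vJ\in\Iset$ and every spatial
transform $\vX$. Define the linear operators
\[
\vB_i\vJ=\vX_i(0)\T\,\vJ\,\vX_i(0),
\qquad
\vA_i\vJ=\crm{\vPhi_i}\T\vJ+\vJ\,\crm{\vPhi_i}.
\]
Left and right multiplications commute, so
\begin{equation}
e^{-q\crm{\vPhi_i}\T}\,\vJ\,e^{-q\crm{\vPhi_i}}=e^{-q\vA_i}\vJ .
\label{eq:flow}
\end{equation}
The left side lies in $\Iset$ for every $q$. Differentiating at $q=0$ shows
that $\vA_i$, like $\vB_i$, maps $\Iset$ into itself.

\subsub{Energy and Unobservable Changes}
The kinetic energy of an inertia $\vJ$ carried by body $i$ is
\[
E_i(\vJ)=\tfrac12\,\vv_i\T\vJ\,\vv_i .
\]
We regard it as a function of the state, linear in $\vJ$. Such a function
\emph{depends on joint $i$} if it takes different values at two states that
differ only in $(q_i,\dot q_i)$. By \eqref{eq:kin}, $E_j(\vJ)$ does not
depend on joint $i$ when $j<i$.

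A change $(\dI_1,\dots,\dI_N)\in\Iset^N$ is \emph{structurally
unobservable} if the resulting change $\delta\btau$ in the joint torques is
zero for all $\vq,\dot\vq,\ddot\vq$. These changes form a subspace $\cN$.
Membership in $\cN$ is equivalent to
\[
\delta T=E_1(\dI_1)+\dots+E_N(\dI_N)\equiv0 .
\]
Indeed, $\delta T\equiv0$ gives $\delta\btau\equiv\bzero$ by Lagrange's
equations. For the converse, write
$\delta T=\frac12\dot\vq\T\delta\mathbf H(\vq)\dot\vq$ and note that
$\delta\btau=\delta\mathbf H(\vq)\ddot\vq$ when $\dot\vq=\bzero$.

\subsub{Transfers}
The transfer of $\vJ\in\Iset$ across joint $i$ is the change
\[
t_i(\vJ)=(\bzero,\dots,\bzero,\,-\vB_i\vJ,\ \vJ,\,\bzero,\dots,\bzero)
\in\Iset^N ,
\]
with $\vJ$ in position $i$. For $i=1$, the entry $-\vB_1\vJ$ belongs to the
ground and is omitted.

\section{Single Joint: The Momentum and Mapping Conditions}
\label{sec:joint}

Let the columns of $\vV_i$ have the same span as the values of $\vv_i$ over
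all states. Let $\vW_{i,1},\vW_{i,2},\dots$ be a basis for the span of the
values of $\vv_i\vv_i\T$; this basis is empty for $i=0$. Denote by $\cS_i$
the subspace of all $\vJ\in\Iset$ that satisfy the two conditions of
\citet{Wensing24}:
\begin{empheq}[box=\fbox]{align}
\vPhi_i\T\,\vJ\,\vV_i&=\bzero
&&\text{(Momentum)}\label{eq:mom}\\
\trace\!\big(\vW_{i-1,j}\,(\vB_i\vA_i^k\vJ)\big)&=0
\quad\text{for all $j$ and $k=1,\dots,10$}
&&\text{(Mapping)}\label{eq:map}
\end{empheq}
In their notation, $\vJ$ is $\dI_i$ and $\vA_i^k\vJ$ is $\dI_i^{(k)}$.

\begin{lemma}
\label{lem:local}
An inertia $\vJ\in\Iset$ lies in $\cS_i$ if and only if $E_i(\vJ)$ does not
depend on joint $i$.
\end{lemma}

\begin{proof}
Since $\partial E_i(\vJ)/\partial\dot q_i=\vPhi_i\T\vJ\,\vv_i$, condition
\eqref{eq:mom} says exactly that $E_i(\vJ)$ is independent of $\dot q_i$.
When this holds, we may set $\dot q_i=0$, and \eqref{eq:kin} and
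\eqref{eq:flow} give
\begin{equation}
E_i(\vJ)=E_{i-1}\big(\vB_i\,e^{-q_i\vA_i}\vJ\big)
=\sum_{k\ge0}\frac{(-q_i)^k}{k!}\,E_{i-1}\big(\vB_i\vA_i^k\vJ\big).
\label{eq:series}
\end{equation}
This series is independent of $q_i$ exactly when its coefficients with
$k\ge1$ vanish identically. It suffices to check $k=1,\dots,10$, because by
Cayley--Hamilton on $\Iset$ every positive power of $\vA_i$ is a linear
combination of $\vA_i,\dots,\vA_i^{10}$. Since
$2E_{i-1}(\vJ')=\trace(\vv_{i-1}\vv_{i-1}\T\vJ')$ for any $\vJ'$, the
vanishing of these ten coefficients is condition \eqref{eq:map}.
\end{proof}

\section{Serial Chains: Theorem, Example, and Recursion}
\label{sec:chain}

\subsection{Main Theorem}

\begin{theorem}[Main Result; \citealp{Wensing24}]
\label{thm:main}
For a serial chain \eqref{eq:kin} without gravity, let $\cT_i=t_i(\cS_i)$
be the space of transfers across joint $i$ that satisfy \eqref{eq:mom} and
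\eqref{eq:map}. Then
\[
\cN=\cT_1\oplus\dots\oplus\cT_N .
\]
\end{theorem}

\begin{proof}
Let $d=\sum_i\dim\cS_i$.

\emph{The transfers span $d$ dimensions of $\cN$.}
If $\vJ\in\cS_i$, then by Lemma~\ref{lem:local} the energy $E_i(\vJ)$
equals its value at $q_i=\dot q_i=0$, which is $E_{i-1}(\vB_i\vJ)$. Hence
$t_i(\vJ)\in\cN$. If $\vJ_i$ is the last nonzero member of
$\vJ_1,\dots,\vJ_N$, then $\sum_j t_j(\vJ_j)$ has $\vJ_i$ in position $i$
and is nonzero. So the sum of the $\cT_i$ is direct and has dimension $d$.

\emph{The dimension of $\cN$ is at most $d$.}
Choose a linear complement $\cC_i$ of each $\cS_i$ in $\Iset$. Then
$\cC=\cC_1\times\dots\times\cC_N$ has codimension $d$ in $\Iset^N$. Take a
nonzero change in $\cC$, with last nonzero entry $\dI_i$, so that
\[
\delta T=E_1(\dI_1)+\dots+E_i(\dI_i).
\]
Since $\dI_i\notin\cS_i$, the last term depends on joint $i$ by
Lemma~\ref{lem:local}. No earlier term does, so $\delta T\not\equiv0$.
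Thus $\cN\cap\cC=\{\bzero\}$, and $\dim\cN\le d$.
\end{proof}

\begin{remark}
The count also gives $\Iset^N=\cN\oplus\cC$, so coordinates on the spaces
$\cC_i$, chosen separately for each body, form a set of base parameters.
The transfers making up a given element of $\cN$ remain explicit. Comparing
entries in $(\dI_1,\dots,\dI_N)=\sum_i t_i(\vJ_i)$ gives $\vJ_N=\dI_N$ and
$\vJ_i=\dI_i+\vB_{i+1}\vJ_{i+1}$. These are the changes in the composite
rigid-body inertias \citep{Featherstone08} at $\vq=\bzero$.
\end{remark}

\subsection{Example}

Consider the planar arm with two revolute joints from \citet{Wensing24}.
Both joints turn about the local $z$ axis, and the second lies at distance
$\ell\ne0$ along the $x$ axis of body 1. Then
\begin{align*}
2E_1(\vJ)&=I_{zz}\,\dot q_1^2,\\
2E_2(\vJ)&=I_{zz}(\dot q_1+\dot q_2)^2
+2\ell\,(h_x\cos q_2-h_y\sin q_2)\,\dot q_1(\dot q_1+\dot q_2)
+m\ell^2\dot q_1^2 .
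\end{align*}
Lemma~\ref{lem:local} lets us read off $\cS_1=\{I_{zz}=0\}$ and
$\cS_2=\{I_{zz}=h_x=h_y=0\}$. The mass appears in $E_2$, but only in a term
that does not depend on joint 2, so it can be transferred to body 1. Hence
$\dim\cN=9+7=16$, and the arm has the familiar four base parameters.

\subsection{Recursive Form}

\citet{Wensing24} restate their theorem in terms of the output of their
Recursive Parameter Nullspace Algorithm. To state this form, identify
$\vJ\in\Iset$ with its parameter vector $\vpi\in\R^{10}$, so that $\vA_i$
and $\vB_i$ become $10\times10$ matrices. For an $n\times n$ matrix
$\mathbf F$, write
$\Ctrb(\mathbf F,\mathbf G)=
[\,\mathbf G,\ \mathbf F\mathbf G,\ \dots,\ \mathbf F^{n-1}\mathbf G\,]$.
Starting from $\vV_0=\bzero$ and $\vK_0=\bzero$, the algorithm computes
\begin{equation}
\begin{aligned}
\vV_i&=\big[\,\Ctrb\big(\crm{\vPhi_i},\,\vX_i(0)\vV_{i-1}\big),\ \vPhi_i\,\big],
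&\qquad
\vK_i&=[\,\vO_i,\ \vM_i\,],\\
\vO_i&=\Ctrb\big(\vA_i\T,\ \vB_i\T\vK_{i-1}\big),
&
\vN_i&=\begin{bmatrix}\vM_i\T\\ \vO_i\T\vA_i\end{bmatrix},
\end{aligned}
\label{eq:rpna}
\end{equation}
where $\vM_i$ is the matrix for which $\vM_i\T\vpi$ lists the entries of
$\vV_i\T\vJ\,\vPhi_i$.

\begin{theorem}[Recursive Form; \citealp{Wensing24}]
\label{thm:rec}
For a serial chain \eqref{eq:kin} without gravity, $\Null(\vN_i)=\cS_i$ for
each $i$. Consequently, $\cN=\bigoplus_{i=1}^N t_i\big(\Null(\vN_i)\big)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rec}.
\end{proof}

\section{Extensions: Trees, Multi-DoF Joints, and Gravity}
\label{sec:ext}

The count used only two kinematic facts. Earlier bodies are unaffected by
joint $i$, and body $i$ moves with its parent when that joint is held
fixed. Both remain true in a tree.

\subsub{Setting}
Let body $i$ have parent $p(i)<i$. Its pose relative to the parent is a
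smooth function on a connected joint manifold with a reference point $0$.
The joint states vary independently, and all generalized forces are
measured. In particular, a floating base counts as a 6-DoF joint whose
wrench is known. The transform $\vX_i$ now starts from frame $p(i)$, and
$t_i(\vJ)$ places $-\vB_i\vJ$ in position $p(i)$, omitting it if $p(i)=0$.

Let gravity be uniform, possibly zero, with spatial acceleration $\va_0$ in
the ground frame. Write $U_i(\vJ)$ for the potential energy of $\vJ$ when
carried by body $i$, which is linear in $\vJ$. Put
$L_i(\vJ)=E_i(\vJ)-U_i(\vJ)$, and in this setting define
\[
\cS_i=\{\vJ\in\Iset \mid L_i(\vJ)\text{ does not depend on joint }i\}.
\]

\subsub{Fixed Free Modes}
To compute $\cS_i$, we need an assumption on the joints. Say that joint $i$
has \emph{fixed free modes} if $\vv_i=\vX_i\vv_{p(i)}+\vPhi_i\vnu_i$, where
$\vPhi_i$ is a constant matrix and $\vnu_i$ gives linear coordinates for
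the joint velocity, and if $\vX_i$ ranges over exactly the finite products
\begin{equation}
e^{-s_1\crm{\vphi_1}}\cdots e^{-s_r\crm{\vphi_r}}\,\vX_i(0),
\qquad s_1,\dots,s_r\in\R,
\label{eq:products}
\end{equation}
in which each $\vphi_j$ is a column of $\vPhi_i$. Revolute, prismatic,
helical, spherical, and floating-base joints all qualify. For a column
$\vphi$, let $\vA(\vphi)\vJ=\crm{\vphi}\T\vJ+\vJ\crm{\vphi}$.

Following \citet{Wensing24}, modify \eqref{eq:rpna} in three ways. First,
replace $i-1$ by $p(i)$ and start from $\vV_0=\va_0$. Second, let each
$\Ctrb$ return a matrix whose range is the smallest subspace that contains
the range of its second argument and is invariant under every
$\crm{\vphi}$, respectively every $\vA(\vphi)\T$, for that joint. Third,
give $\vN_i$ one block $\vO_i\T\vA(\vphi)$ for each column $\vphi$.

\begin{theorem}
\label{thm:tree}
For a kinematic tree under uniform gravity in the setting above,
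$\cN=\bigoplus_{i=1}^N t_i(\cS_i)$. If every joint has fixed free modes,
then the modified recursion gives $\Null(\vN_i)=\cS_i$ for each $i$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

In a serial chain without gravity, an inertia can be transferred across a
joint when its kinetic energy does not depend on that joint. If the energy
does depend on the joint, no change to the earlier bodies can cancel it.
These two facts give matching bounds on the dimension of the unobservable
subspace, and so prove the theorem of \citet{Wensing24}. With the
Lagrangian in place of the kinetic energy, they also cover trees under
uniform gravity. The argument needs the joint states to be independent, and
so it does not extend as written to closed loops.

\appendix

\section{Proof of Theorem~\ref{thm:rec}}
\label{app:rec}

We follow the recursion \eqref{eq:rpna} and check two properties, both
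trivial for $i=0$:
\begin{itemize}
\item[(a)] the range of $\vV_i$ is the span of the values of $\vv_i$;
\item[(b)] $\vK_i\T\vpi=\bzero$ if and only if $E_i(\vJ)\equiv0$.
\end{itemize}
Assume them for $i-1$. By \eqref{eq:kin}, a row vector $\mathbf f$
annihilates every value of $\vv_i$ exactly when $\mathbf f\,\vPhi_i=0$ and
$\mathbf f\,e^{-q\crm{\vPhi_i}}\vX_i(0)\vV_{i-1}=\bzero$ for all $q$. By the
exponential series and Cayley--Hamilton, this is equivalent to
$\mathbf f\,\vV_i=\bzero$. So (a) holds, and $\vM_i\T\vpi=\bzero$ is the
momentum condition \eqref{eq:mom}.

Each of the four statements $\vN_i\vpi=\bzero$, $\vJ\in\cS_i$,
$\vK_i\T\vpi=\bzero$, and $E_i(\vJ)\equiv0$ implies that condition, so we
may assume it. Then \eqref{eq:series} holds. By (b) for $i-1$, its $k$-th
coefficient vanishes identically exactly when
\[
\vK_{i-1}\T\vB_i\vA_i^k\,\vpi=\bzero .
\]
The equation $\vO_i\T\vA_i\vpi=\bzero$ states this for $k=1,\dots,10$,
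which is the mapping condition. Hence $\Null(\vN_i)=\cS_i$. The equation
$\vO_i\T\vpi=\bzero$ states it for $k=0,\dots,9$, or equivalently for all
$k\ge0$, which gives (b). The formula for $\cN$ now follows from
Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:tree}}
\label{app:tree}

\noindent\textbf{The decomposition:}
A change is unobservable exactly when $\delta L=\sum_iL_i(\dI_i)$ is
constant. A constant Lagrangian produces no force. Conversely, if
$\delta\btau\equiv\bzero$, then static states show that the change in
potential energy is constant on the connected configuration space, and
$\delta T\equiv0$ follows as in Sec.~\ref{sec:concepts}.

Now repeat the count. For $\vJ\in\cS_i$, holding joint $i$ at rest at its
reference point gives $L_i(\vJ)=L_{p(i)}(\vB_i\vJ)$. So $\delta L$ is
constant for the transfer $t_i(\vJ)$; when $p(i)=0$, this uses that the
ground does not move. Since $p(i)<i$, the sum of the spaces $t_i(\cS_i)$ is
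again direct, of dimension $d=\sum_i\dim\cS_i$. For a nonzero change in a
product of complements $\cC_1\times\dots\times\cC_N$, with last nonzero
entry $\dI_i$, exactly one term of $\delta L$ depends on joint $i$. So
$\delta L$ is not constant, and $\dim\cN\le d$.

\subsub{The recursion}
Let $\va_i=\vX_i\va_{p(i)}$ be the gravitational acceleration in frame $i$,
so that $\dot U_i(\vJ)=-\vv_i\T\vJ\,\va_i$. A \emph{word} in a family of
operators is a finite product of its members, with the empty word equal to
the identity. We check the following properties, which hold for $i=0$:
\begin{itemize}
\item[(a)] the range of $\vV_i$ is the span of the values of $\vv_i$ and
$\va_i$;
\item[(b)] $\vK_i\T\vpi=\bzero$ if and only if $L_i(\vJ)$ is constant.
\end{itemize}
Assume them for $p(i)$. Up to nonzero scalars, the Taylor coefficients of
the products \eqref{eq:products} are exactly the matrices $w\,\vX_i(0)$,
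with $w$ a word in the $\crm{\vphi}$. This gives (a), as in
Appendix~\ref{app:rec}.

The gradient of $E_i(\vJ)$ in $\vnu_i$ is $\vPhi_i\T\vJ\,\vv_i$, and the
derivatives of $U_i(\vJ)$ along the free modes are $-\vPhi_i\T\vJ\,\va_i$.
So $\vM_i\T\vpi=\bzero$ says exactly that $E_i(\vJ)$ is independent of
$\vnu_i$ and that $U_i(\vJ)$ does not depend on joint $i$. Both properties
hold when $\vJ\in\cS_i$, since $L_i(\vJ)=-U_i(\vJ)$ at zero velocity. In
particular, they hold when $L_i(\vJ)$ is constant. We may therefore assume
$\vM_i\T\vpi=\bzero$.

At the joint configuration \eqref{eq:products}, we then have
\[
L_i(\vJ)=L_{p(i)}\big(\vB_i\,e^{-s_r\vA(\vphi_r)}\cdots
e^{-s_1\vA(\vphi_1)}\vJ\big).
\]
Up to nonzero scalars, the Taylor coefficients of these expressions are the
functions $c_w=L_{p(i)}(\vB_i\,w\vJ)$, with $w$ a word in the $\vA(\vphi)$.
By (b) for the parent, $c_w$ is constant exactly when
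$\vK_{p(i)}\T\vB_i\,w\,\vpi=\bzero$. If $w$ is nonempty, then $c_w$ vanishes
at zero velocity, because $U_i(\vJ)$ does not depend on joint $i$. Such a
coefficient is therefore constant only if it is zero.

It follows that $\vO_i\T\vA(\vphi)\vpi=\bzero$ for every column $\vphi$
exactly when $c_w\equiv0$ for every nonempty $w$, that is, when
$\vJ\in\cS_i$. Likewise, $\vO_i\T\vpi=\bzero$ exactly when, in addition,
$L_{p(i)}(\vB_i\vJ)$ is constant, that is, when $L_i(\vJ)$ is constant.
This proves $\Null(\vN_i)=\cS_i$ and (b). \qed

\end{document}
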